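# The order of sediment layers in an ergodic replenishment problem

Claude

*Autonomous unpublished manuscript*

**(Running title: rearrangement of sediment layers)**

**Abstract** A sediment pile is eroded by base flow at a height-dependent rate and by floods that form a subordinator of infinite activity. It can be rebuilt at Poisson times when it is found empty. We ask how the optimal long-run cost, the effective Hamiltonian, depends on the order of the layers. The erosion rate is piecewise continuous with finitely many zeros. Turning the pile upside down then changes neither the law of its lifetime nor the cost. Our main result is a rearrangement inequality. If the Lévy tail is completely monotone, as for stable and tempered stable floods, the worst order is the symmetric one whose resistance decreases away from the middle. Some condition on the floods is needed: if the discounted form of the inequality holds for all capacities and discount rates, the Lévy measure has a log-convex density. Finally, with finitely many materials, at least two, no finite stack maximizes the mean lifetime.

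## 1. Introduction

We study a design question in the sediment replenishment model of Yoshioka, Tsujimura and Yaegashi [1]. Sediment placed below a dam is carried away gradually by base flow and suddenly by floods. A manager visits the site at Poisson times and balances the cost of rebuilding the pile against the time during which it is empty. For stable floods, a power-law erosion rate $S$, and replenishment only at depletion, the effective Hamiltonian is found explicitly in [1]. Related work treats coupled algae dynamics [2] and adaptive observation under uncertainty [3]. These studies optimize interventions for a prescribed erosion law.

The function $S$ can also be read as a description of the pile: $S(x)$ is the erosion rate of the material exposed when the storage is $x$. Placing the same materials in another order rearranges $S$. Without floods the lifetime is $\int_0^1 dx/S(x)$, and the order is irrelevant. With floods, the order can change the mean lifetime by an arbitrarily large factor (Remark 3). We ask which orders are the worst and the best, a question that does not seem to have been raised for this model.

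To first order in the flood intensity, the worst order follows from the Riesz rearrangement inequality [4]. The full expansion alternates in sign, however, so termwise comparison does not settle the question. The mean lifetime turns out to be a one-sided analogue of Kac's scattering length [5], which was studied for symmetric stable processes in [6].

The closest rearrangement results known to us are the inequalities for general Lévy processes of Bañuelos and Méndez-Hernández [7] and of Drewitz, Sousi and Sun [8]. They symmetrize the jump law along with the potential, and therefore compare a one-sided process with a different, two-sided one. Nadin [9] keeps a non-symmetric operator fixed, but that operator is local and periodic. Rearrangement in the time variable of a parabolic operator is treated in [10] for quadratic potentials and in two asymptotic regimes.

Our aim is an inequality in which the one-sided non-local operator stays fixed and only the coefficient is rearranged. We prove it for every completely monotone Lévy tail of infinite activity, with no smallness assumption. The main step is a convex-order inequality for renewal sets with log-convex gaps. It combines polarization [11, 12] with a cluster expansion of Fortuin–Kasteleyn type [13]. We also show that the inequality can fail for other floods, and that no finite stack of two or more materials has the longest mean lifetime.

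Section 2 reduces the control problem to a Volterra equation. Sections 3 and 4 treat the worst and the best order, and Section 5 lists what remains open. All proofs are in **Appendix A**.

## 2. Mathematical model

### 2.1 Stochastic process model

Let $L$ be a driftless subordinator whose Lévy measure $\nu$ has infinite mass. Its tail $\bar\nu(z)=\nu((z,\infty))$ is unbounded and integrable on $(0,1)$. Write $\chi$ for an indicator function.

A *profile* is a function $S:D=[0,1]\to[0,\infty)$ with finitely many zeros that is piecewise continuous, with finitely many pieces and finite one-sided limits. Profiles that agree outside a finite set are identified. A *stack* is a positive step function. Between interventions the storage satisfies the equation of [1], which in integrated form is

$$X_t=\max\Big\{0,\;X_0-\int_0^tS(X_s)\chi_{\{X_s>0\}}\,ds-L_t\Big\}.\tag{1}$$

Solutions are adapted to a filtration for which $L$ is a Lévy process.

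A solution always exists. For continuous $S$, take the monotone limit of the solutions for Lipschitz coefficients decreasing uniformly to $S$. For piecewise continuous $S$, concatenate these solutions, using that paths decrease strictly until depletion. We do not need uniqueness, because our results hold for every solution.

For $X_0=1$, let $T$ be the depletion time and put

$$\kappa_q(S)=\mathbb E\int_0^Te^{-qt}\,dt\quad(q\ge0),\qquad \kappa(S)=\kappa_0(S)=\mathbb E[T].$$

These are finite, since $T$ is at most the time $L$ needs to reach 1.

Observations occur at the jumps of an independent Poisson process of rate $\Lambda>0$ in the same filtration. We use the action set called $\Xi_2$ in [1]: a pile observed to be empty may be rebuilt completely, at cost $c+d>0$, and no other intervention is allowed. Let $V_t$ be the time spent empty and $R_t$ the number of replenishments up to time $t$. The effective Hamiltonian is

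$$H(S)=\inf_{\text{policies}}\ \liminf_{t\to\infty}\frac1t\,\mathbb E\big[V_t+(c+d)R_t\big].$$

A *reordering* of $S$ is a profile with the same distribution under Lebesgue measure. Two examples are

$$\check S(x)=S(1-x),\qquad S_*(x)=\inf\big\{s\ge0:\ |\{S\le s\}|\ge|2x-1|\big\}.$$

The profile $S_*$ is symmetric about $1/2$ and has the most slowly eroding material in the middle. We call $m=1/S$ the *resistance*. For a function $m\ge0$ on $D$, let $m^*$ be its symmetric decreasing rearrangement about $1/2$. Then $(1/S)^*=1/S_*$ a.e.

### 2.2 Volterra equation and effective Hamiltonian

Let $k\ge0$ be non-increasing and integrable on $(0,1)$. Put $Kf(x)=\int_0^xk(x-y)f(y)\,dy$, and let $K'$ be the adjoint operator on $D$. For bounded measurable $m\ge0$, consider

$$p=1-K(mp),\qquad \hat p=1-K'(m\hat p),\qquad \Gamma_k(m)=\int_Dmp\,dx.\tag{2}$$

***Proposition 1***

*(a) The equations in (2) have unique bounded solutions. These are continuous and take values in $(0,1]$.*

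*(b) We have $\Gamma_k(m)=\Gamma_k(\check m)=\int_Dm\hat p\,dx$ and*

$$\Gamma_k(m)=\sum_{r\ge1}(-1)^{r-1}\int_{0<x_1<\dots<x_r<1}\ \prod_{l=1}^rm(x_l)\prod_{l=1}^{r-1}k(x_{l+1}-x_l)\,dx.\tag{3}$$

*(c) If $k_j\to k$ in $L^1(0,1)$ and $m_j\to m$ weak-$*$ in $L^\infty(D)$, then $\Gamma_{k_j}(m_j)\to\Gamma_k(m)$.*

*(d) For bounded $m'\ge0$, the right derivative of $\Gamma_k(m+\theta(m'-m))$ at $\theta=0$ is $\int_D(m'-m)p\hat p\,dx$.*

The next proposition connects $\Gamma_k$ with the control problem. Its proof uses a level-crossing balance of the kind familiar from queueing theory [14].

***Proposition 2***

*For every profile $S$, every solution of (1) with $X_0=1$, and every $q\ge0$,*

$$\kappa_q(S)=\lim_{\varepsilon\downarrow0}\Gamma_{\bar\nu+q}\Big(\frac1{S+\varepsilon}\Big).\tag{4}$$

*The limit equals $\Gamma_{\bar\nu+q}(1/S)$ if $\inf S>0$. Moreover,*

$$H(S)=\frac{1+\Lambda\min\{c+d,\kappa(S)\}}{1+\Lambda\kappa(S)}.\tag{5}$$

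*The depletion times for $S$ and $\check S$ have the same law, and $H(S)=H(\check S)$.*

Formula (5) extends the formula of [1, Proposition 1] to all profiles and floods considered here. It is non-increasing in $\kappa$, and strictly decreasing for $\kappa\ge c+d$. The reversal symmetry is in the spirit of Siegmund duality [15].

***Remark 1*** In the exactly solvable case of [1], $\nu(dz)=\lambda z^{-1-\alpha}dz$ and $S(x)=\mu x^{1-\alpha}$. The constant $\kappa$ found there equals $(\mu\alpha+\lambda\pi/\sin\pi\alpha)^{-1}$. By Proposition 2, the same effective Hamiltonian holds for $S(x)=\mu(1-x)^{1-\alpha}$. Putting the resistant material on top is exactly as good as putting it at the bottom.

## 3. The worst order

### 3.1 An inequality for renewal sets

Let $f(1),f(2),\dots$ be positive, with $\vartheta=1-\sum_jf(j)>0$. Give each finite non-empty set $A=\{a_1<\dots<a_r\}\subset\mathbb Z$ the weight

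$$\mathbb Q(A)=\vartheta^2\prod_{l=1}^{r-1}f(a_{l+1}-a_l).\tag{6}$$

Define the renewal sequence by $u_0=1$ and $u_j=\sum_{i=1}^jf(i)u_{j-i}$. Summing over the unspecified points gives

$$\mathbb Q\big(A\supset\{i_1<\dots<i_r\}\big)=\prod_{l=1}^{r-1}u_{i_{l+1}-i_l}.\tag{7}$$

Let $e_i$, $i\in\mathbb Z$, be independent exponential variables of mean one. We write $\mathbb Q[\,\cdot\,]$ for integration over both $A$ and these marks. For $w\ge0$ supported in $\{1,\dots,n\}$, put

$$\xi(w)=\sum_{i\in A}w_ie_i.$$

By (7), $\mathbb Q[\xi(w)]=\sum_iw_i$. Let $w^\#$ be the rearrangement of $w$ that is non-increasing in the distance from $c_n=(n+1)/2+1/4$. It is also supported in $\{1,\dots,n\}$.

***Proposition 3***

*If $f$ is non-increasing and log-convex, then*

$$\mathbb Q[\varphi(\xi(w))]\le\mathbb Q[\varphi(\xi(w^\#))]$$

*for every convex Lipschitz function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$.*

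The idea is to fold the line at a mirror and condition on the folded set. Log-convexity makes the sides on which the points lie behave like ferromagnetic spins.

### 3.2 Comparison result

We now impose the following condition.

**(CM)** The tail is completely monotone: $\bar\nu(z)=\int_{(0,\infty)}e^{-sz}\beta(ds)$ for a positive measure $\beta$.

It holds for $\nu(dz)=\lambda z^{-1-\alpha}e^{-bz}dz$ with $0<\alpha<1$ and $b\ge0$, which covers both flood models of [1]. It also holds for gamma floods.

***Proposition 4***

*Assume (CM). Let $q\ge0$, write $\Gamma=\Gamma_{\bar\nu+q}$, and let $m,m_1,m_2\ge0$ be bounded and measurable. Each of the functions*

$$\Delta(\theta)=\frac{\Gamma(\theta m)-\Gamma(\theta m^*)}{\theta^2},\qquad 
\Delta(\theta)=\frac{2\Gamma\big(\theta\frac{m_1+m_2}2\big)-\Gamma(\theta m_1)-\Gamma(\theta m_2)}{\theta^2}$$

*satisfies*

$$\Delta(\theta)\ge0,\qquad \Delta\Big(\frac{\theta+\theta'}2\Big)^2\le\Delta(\theta)\Delta(\theta')\qquad(\theta,\theta'>0).\tag{8}$$

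If a finite function satisfying (8) vanishes at $\theta_0$, it vanishes on $(\theta_0/2,\infty)$, and by iteration everywhere. Strict inequality can therefore be checked in the limit $\theta\downarrow0$. This leads to the main result.

***Theorem 1***

*Assume (CM). For every profile $S$ and every $q\ge0$,*

$$\kappa_q(S)\ge\kappa_q(S_*).\tag{9}$$

*Consequently $H(S)\le H(S_*)$ for all $c,d,\Lambda$. Suppose in addition that $S$ is not a.e. equal to $S_*$ and that*

$$\iint_{D^2}\frac{\bar\nu(|x-y|)}{S(x)S(y)}\,dx\,dy<\infty.\tag{10}$$

*Then (9) is strict, and $H(S)<H(S_*)$ whenever $H(S)<1$.*

***Remark 2*** Condition (10) holds when $\inf S>0$. It also holds in the setting of Remark 1 with $\mu>0$, because $\int_0^x(x-y)^{-\alpha}y^{\alpha-1}dy$ is constant. The worst reordering of that profile is $\mu|2x-1|^{1-\alpha}$, and its mean lifetime is strictly shorter.

For $q=\Lambda$, inequality (9) says that $S_*$ maximizes $\mathbb E[e^{-\Lambda T}]$. This is the probability that a new pile is gone by the next observation.

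### 3.3 Role of the flood law

The first-order Riesz comparison holds for every Lévy measure, so one might expect (CM) to be unnecessary. However, (9) restricts the floods considerably.

***Proposition 5***

*(a) Suppose that, for every $a>0$, inequality (9) holds for all stacks and all $q>0$ when $L$ is replaced by $L/a$. Then $\nu$ has a log-convex density on $(0,\infty)$.*

*(b) Let $\nu=\delta_{1/3}+\varepsilon z^{-3/2}dz$ with $\varepsilon>0$ sufficiently small. Then some stack with two values satisfies $\kappa(S)<\kappa(S_*)$.*

Replacing $L$ by $L/a$ corresponds to a pile of capacity $a$. For the inequality at all capacities and discount rates, a completely monotone Lévy density is thus sufficient, and a log-convex one is necessary.

## 4. The best order

Fix a stack $S$ taking at least two values. Let $\mathcal M$ be the weak-$*$ closure of the resistances of its reorderings. We call its elements *blends*, since they are limits of increasingly fine interleavings of the materials. The constant function $\bar m=\int_Ddx/S$ is the *uniform blend*.

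***Theorem 2***

*(a) For every $\nu$ of infinite activity, each reordering $S'$ of $S$ admits another reordering $S''$ with $\kappa(S'')>\kappa(S')$. The set $\mathcal M$ is convex, and*

$$\sup_{S'}\kappa(S')=\max_{m\in\mathcal M}\Gamma_{\bar\nu}(m).\tag{11}$$

*The uniform blend belongs to $\mathcal M$ but is not a maximizer.*

*(b) Under (CM), the maximizer in (11) is unique and symmetric about $1/2$.*

By (5), no finite stack minimizes $H$ among these reorderings, unless $H=1$ for all of them.

***Remark 3*** The effect of the order is unbounded. Take $\alpha$-stable floods, and let $\kappa_L$ be the mean time for $L$ to reach 1. Let $S=\varepsilon$ on a fraction $\eta$ of the pile and $S=1/\varepsilon$ on the rest, with $\varepsilon<1$.

In $S_*$ the resistant material forms a single layer, so scaling gives $\kappa(S_*)\le\varepsilon+\eta^\alpha\kappa_L$. The uniform blend has constant erosion rate at most $\varepsilon/\eta$, so its mean lifetime tends to $\kappa_L$ as $\varepsilon\downarrow0$. The ratio of (11) to $\kappa(S_*)$ therefore has lower limit at least $\eta^{-\alpha}$.

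## 5. Conclusions

We examined how the order of the layers affects the effective Hamiltonian when replenishment is allowed only at depletion. Reversal has no effect. For completely monotone Lévy tails, concentrating the resistance symmetrically in the middle is worst, whatever the costs, observation rate and flood intensity. For finitely many materials, at least two, the longest mean lifetime is approached by fine interleaving and is not attained by a finite stack.

Several questions remain. We do not know whether a log-convex Lévy density already implies (9), or whether (9) can be strengthened to stochastic domination of the depletion times. We have not shown that the resistance of the best blend increases away from the middle. Replenishment before depletion is not covered, since (5) no longer applies.

## Appendix A

### A.1 Proof of Proposition 1

Let $M\ge\|m\|_\infty$, and choose $\omega>0$ with $M\int_0^1e^{-\omega z}k(z)\,dz\le1/2$. The operator $f\mapsto K(mf)$ has norm at most $1/2$ for the norm $\sup_xe^{-\omega x}|f(x)|$. Its Neumann series gives the unique bounded solution $p$. This solution is continuous, because the convolution of an integrable function with a bounded one is continuous.

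The same series gives (3), whose $r$-th term is bounded by $Me^\omega2^{1-r}$. Each term is invariant under reflection of $m$. Also, $\hat p(1-\cdot)$ solves the first equation in (2) for $\check m$. This proves (b).

For positivity, choose $\ell>0$ with $M\int_0^\ell k\le1/3$. Suppose that $p>0$ on $[0,x_0]$, which is true for $x_0=0$. On $[x_0,x_0+\ell]\cap D$ we have $p=F-K_0p$, where

$$F(x)=1-\int_0^{x_0}k(x-y)m(y)p(y)\,dy,\qquad K_0f(x)=\int_{x_0}^xk(x-y)m(y)f(y)\,dy.$$

The function $F$ is non-decreasing and $F(x_0)=p(x_0)>0$. Hence $0\le K_0^jF\le3^{-j}F$, and $p\ge F/2>0$. Induction gives $p>0$ on $D$, and then $p\le1$ by (2). Reflection gives the same bounds for $\hat p$.

In (c), the tensor powers of $m_j$ converge weak-$*$, and the kernels in (3) converge in $L^1(D^r)$. Thus each term converges. One pair $M,\omega$ works for all large $j$, so the sums converge as well.

For (d), let $p_\theta$ correspond to $m_\theta=m+\theta(m'-m)$. Multiply its equation by $m\hat p$, multiply the equation for $\hat p$ by $m_\theta p_\theta$, integrate and subtract. This gives

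$$\Gamma_k(m_\theta)-\Gamma_k(m)=\theta\int_D(m'-m)p_\theta\hat p\,dx.$$

The Neumann series shows that $p_\theta\to p$ uniformly. □

### A.2 Proof of Proposition 2

Put $Y=1-X$ and $k=\bar\nu+q$, and define

$$\rho(dy)=\mathbb E\int_0^Te^{-qt}\chi_{\{Y_t\in dy\}}\,dt.$$

This measure has total mass $\kappa_q(S)$. It has no atoms, because $Y$ is strictly increasing before $T$.

For $\psi\in C_c((0,1))$, let $G(y)=\int_y^\infty\psi$. Then $G(Y_T)=0$ and

$$qG(y)+\int\big(G(y)-G(y+z)\big)\nu(dz)=\int_y^1k(x-y)\psi(x)\,dx.$$

Apply the change-of-variables formula to $e^{-qt}G(Y_t)$ on $[0,T]$ and compensate the jumps. All terms are integrable, since $G$ is bounded and Lipschitz and $\mathbb E[T]<\infty$. We obtain

$$\int\psi\,dx=\int\psi\check S\,d\rho+\int\psi(x)\int_{[0,x)}k(x-y)\rho(dy)\,dx.$$

In particular, $\check S\rho$ is dominated by Lebesgue measure. Since $S$ has finitely many zeros, $\rho$ has a density, also denoted by $\rho$, and

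$$\check S\rho+K\rho=1\quad\text{a.e.},\qquad\rho\ge0.\tag{12}$$

Let $m_\varepsilon=1/(\check S+\varepsilon)$, with adjoint solution $\hat p_\varepsilon$. Multiplying (12) by $m_\varepsilon\hat p_\varepsilon$ and integrating gives

$$\Gamma_k(m_\varepsilon)=\int_D\rho\,\Big(1-\frac{\varepsilon\hat p_\varepsilon}{\check S+\varepsilon}\Big)dx.$$

Dominated convergence and Proposition 1(b) prove (4). Proposition 1(c) identifies the limit when $\inf S>0$. Since $\mathbb E[e^{-qT}]=1-q\kappa_q(S)$, the law of $T$ is the same for all solutions, and the same for $S$ and $\check S$.

It remains to prove (5). Under any policy, compensation of the Poisson process gives $\mathbb E[R_t]\le\Lambda\mathbb E[V_t]$. Equality holds if every empty observation leads to replenishment.

Each replenishment starts a non-empty period whose conditional mean, given the past, is $\kappa=\kappa(S)$. Indeed, (4) applies to the shifted process conditioned on any past event of positive probability. The periods started by time $t$ therefore have expected total length $\kappa\mathbb E[R_t]$.

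The initial period and the unexpired period at time $t$ are each bounded by the time $L$ needs to increase by 1. Hence

$$t-\mathbb E[V_t]=\kappa\mathbb E[R_t]+O(1).$$

It follows that the expected cost is $t-(\kappa-c-d)\mathbb E[R_t]+O(1)$, and that

$$0\le\mathbb E[R_t]\le\frac{\Lambda t}{1+\Lambda\kappa}+O(1).$$

Never replenishing attains the lower bound. Replenishing whenever allowed attains the upper bound up to $O(1)$. Choosing the better of the two gives (5). □

### A.3 Proof of Proposition 3

Let $\sigma(i)=s-i$ with $s\in\mathbb Z$, and let $Z_+$ be the integers strictly on one chosen side of $s/2$. The polarization $w^\sigma$ places the larger of $w_i,w_{\sigma i}$ at $i\in Z_+$ and the smaller at $\sigma i$. We first prove

$$\mathbb Q[\varphi(\xi(w))]\le\mathbb Q[\varphi(\xi(w^\sigma))].\tag{13}$$

Both integrals converge absolutely, because $|\varphi(y)|\le C|y|$.

**Step 1: folding.** Divide the sets $A$ into classes according to $B=A\cap\sigma A$ and $U=A\cup\sigma A$. Fix a class and put $C=(U\setminus B)\cap Z_+$. Its members are

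$$A_\epsilon=B\cup\{i\in C:\epsilon_i=1\}\cup\{\sigma i:i\in C,\ \epsilon_i=-1\},\qquad\epsilon\in\{-1,1\}^C.$$

They all have the same cardinality. It suffices to prove (13) within each class.

The marks are identically distributed, so for $i\in C$ we may use the mark $e_i$ at whichever of $i,\sigma i$ is occupied. When evaluating $\xi(w^\sigma)$, we may also exchange the two marks of each pair in $B$ whose weights have been exchanged. After these relabelings,

$$\xi(w)=\zeta+\sum_{i\in C}\epsilon_i\delta_i,\qquad\xi(w^\sigma)=\zeta+\sum_{i\in C}\epsilon_i|\delta_i|,\tag{14}$$

where $\delta_i=e_i(w_i-w_{\sigma i})/2$ and $\zeta$ does not depend on $\epsilon$. We condition on the marks.

**Step 2: the law of the signs.** Choose an integer $G$ larger than the diameter of $U$. Since $\log f$ is convex and non-increasing, there are $J_l\ge0$ such that

$$\log f(g)=\log f(G)+\sum_{l=2}^GJ_l\,(l-g)^+\qquad(1\le g\le G).$$

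The number of intervals of $l$ consecutive integers that meet $A$ is

$$l+\sum_g\min\{g,l\}=l|A|-\sum_g(l-g)^+,$$

where $g$ runs over the successive gaps of $A$. Insert these identities in (6) and average over $I\mapsto\sigma I$. Within the class we get

$$\mathbb Q(A_\epsilon)\propto\exp\Big(-\frac12\sum_IJ_{|I|}\big[\chi_{\{I\cap A_\epsilon\ne\emptyset\}}+\chi_{\{\sigma I\cap A_\epsilon\ne\emptyset\}}\big]\Big),$$

where $I$ runs over integer intervals with $2\le|I|\le G$. There are three cases for the bracket.

- If $I$ misses $U$, it equals 0.
- If $I$ meets $B$, or $I\cap\sigma I$ meets $U$, it equals 2.
- Otherwise $I\cap U$ is a non-empty subset of $I\setminus\sigma I$, which lies on one side of the mirror. Put $C_I=C\cap(I\cup\sigma I)$. The bracket equals 1 if $\epsilon$ is constant on $C_I$, and 2 if it is not.

Only the finitely many intervals of the third kind affect the law of $\epsilon$. Taking the product over them,

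$$\mathbb Q(A_\epsilon)\propto\prod_I\Big(1+\big(e^{J_{|I|}/2}-1\big)\chi_{\{\epsilon\text{ is constant on }C_I\}}\Big).$$

Expand this product. Each term is a non-negative multiple of the indicator that $\epsilon$ is constant on every block of some partition of $C$. The law of $\epsilon$ is therefore a mixture of laws under which the blocks of a partition receive independent fair signs.

**Step 3: comparison.** Fix such a partition, with blocks $C_j$ and independent fair signs $s_j$. The function

$$(y_j)_j\mapsto\mathbb E\,\varphi\Big(\zeta+\sum_js_jy_j\Big)$$

is even and convex in each variable, so it is non-decreasing in each $|y_j|$. Since $|\sum_{i\in C_j}\delta_i|\le\sum_{i\in C_j}|\delta_i|$, the representation (14) proves (13).

**Step 4: iteration.** If $w\ne w^\#$, there are $i,j$ with $|i-c_n|<|j-c_n|$ and $w_i<w_j$. Polarize with $s=i+j$ toward the side containing $c_n$. This keeps the support in $\{1,\dots,n\}$ and strictly decreases $\sum_lw_l|l-c_n|$. There are finitely many arrangements, so repetition reaches $w^\#$. □

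### A.4 Proof of Proposition 4

Property (8) is preserved by pointwise limits. By Proposition 1(c), it therefore suffices to treat $k(z)=e^{-\varepsilon z}(\bar\nu(z)+q)$ with $\varepsilon>0$. This kernel is completely monotone, unbounded, and integrable on $(0,\infty)$.

**Step 1: a renewal sequence.** Let $h=1/n$, $k_j=\int_{jh}^{(j+1)h}k$ and $u_j=k_j/k_0$. Complete monotonicity gives $u_j=\int t^j\gamma(dt)$ for a probability measure $\gamma$ on $(0,1)$. This measure is not a point mass, because $k$ is unbounded.

We recall a proof of Kaluza's theorem [16] in this setting. Let $W$ be multiplication by $t$ on $L^2(\gamma)$, and let $P$ be the orthogonal projection onto the complement of the constants. Decompose $u_j=\langle1,W^j1\rangle$ by inserting $I=(I-P)+P$ between consecutive factors and grouping by the first occurrence of $I-P$. This gives $u_j=\sum_{i=1}^jf(i)u_{j-i}$ with

$$f(i)=\langle1,W(PW)^{i-1}1\rangle=\big\langle W^{1/2}1,\,(W^{1/2}PW^{1/2})^{i-1}W^{1/2}1\big\rangle.$$

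The operator in parentheses on the right is a positive contraction. By the spectral theorem, $f(i)=\int_{[0,1]}t^{i-1}\gamma'(dt)$ for a positive measure $\gamma'$.

Since $f(2)=u_2-u_1^2>0$, the sequence $f$ is positive, non-increasing and log-convex. Also $1-\sum_if(i)=1/\sum_ju_j>0$. Proposition 3 thus applies.

**Step 2: approximation of $\Gamma_k$.** Let $v^h\ge0$ take the value $v_i$ on the cell $((i-1)h,ih)$, $1\le i\le n$, and vanish outside $D$. Define

$$\Gamma^h(v^h)=\frac h{k_0}\,\mathbb Q\big[1-e^{-\xi(k_0v)}\big].$$

We claim that $\Gamma^h(v^h)\to\Gamma_k(m)$ whenever $v^h\le M$ and $v^h\to m$ in $L^1$.

Integrating out the marks turns $e^{-\xi(k_0v)}$ into $\prod_{i\in A}(1-a_i)$, where $a_i=k_0v_i/(1+k_0v_i)$. By (7),

$$\Gamma^h(v^h)=\frac h{k_0}\sum_{r\ge1}(-1)^{r-1}\sum_{i_1<\dots<i_r}\prod_{l=1}^ra_{i_l}\prod_{l=1}^{r-1}u_{i_{l+1}-i_l}.$$

For small $h$ we have $k_0M<1$. Expanding each $a_i$ as a geometric series and using $u_0=1$ gives

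$$\Gamma^h(v^h)=h\sum_{r\ge1}(-1)^{r-1}\sum_{i_1\le\dots\le i_r}\prod_{l=1}^rv_{i_l}\prod_{l=1}^{r-1}k_{i_{l+1}-i_l}.$$

With $[z]=h\lfloor z/h\rfloor$, the absolute value of the $r$-th term is

$$\int_{(0,1)^{r-1}}\prod_{l=1}^{r-1}k(z_l)\int_{\mathbb R}\ \prod_{l=0}^{r-1}v^h\big(x+[z_1]+\dots+[z_l]\big)\,dx\,dz.$$

By continuity of translation in $L^1$ and dominated convergence, it tends to the corresponding integral in (3). The integrand vanishes unless $\sum_l[z_l]\le1$. With $\omega$ as in A.1, the term is therefore at most $Me^\omega(e^{\omega h}/2)^{r-1}$. This bound is summable uniformly for small $h$, which proves the claim.

**Step 3: conclusion.** Let $v^h$ be the cell averages of $m$, and let $v^{h\#}$ be the step function with values $v^\#$. Each superlevel set of $v^{h\#}$ is an interval centered within $h/2$ of $1/2$. Thus $\|v^{h\#}-(v^h)^*\|_1\le h\|m\|_\infty$. Rearrangement is an $L^1$ contraction [4, Theorem 3.5], so $v^{h\#}\to m^*$ in $L^1$.

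Put $\xi=\xi(k_0v)$ and $\xi^\#=\xi(k_0v^\#)$. They have the same $\mathbb Q$-integral. The identity

$$\frac{e^{-\theta y}-1+\theta y}{\theta^2}=\int_0^\infty e^{-\theta t}(y-t)^+dt\qquad(y\ge0)$$

therefore gives

$$\frac{\Gamma^h(\theta v^h)-\Gamma^h(\theta v^{h\#})}{\theta^2}=\frac h{k_0}\int_0^\infty e^{-\theta t}\,\mathbb Q\big[(\xi^\#-t)^+-(\xi-t)^+\big]\,dt.$$

By Proposition 3 this is the Laplace transform of a non-negative function. It satisfies (8) by the Cauchy–Schwarz inequality, and Step 2 lets us pass to the limit.

For the second function, let $\xi_1,\xi_2$ correspond to the cell averages of $m_1,m_2$. Since $\xi(w)$ is linear in $w$, the same argument applies with the non-negative integrand

$$(\xi_1-t)^++(\xi_2-t)^+-2\Big(\frac{\xi_1+\xi_2}2-t\Big)^+.\qquad\square$$

### A.5 Proof of Theorem 1

Apply Proposition 4 to $1/(S+\varepsilon)$ and let $\varepsilon\downarrow0$. By (4),

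$$\Delta(\theta)=\theta^{-2}\big[\kappa_q(S/\theta)-\kappa_q(S_*/\theta)\big]$$

satisfies (8). Taking $\theta=1$ gives (9), and (5) gives the comparison of effective Hamiltonians.

Now assume (10). Since $\bar\nu(1)>0$, the function $m=1/\check S$ is integrable. By (12), the occupation density for $S/\theta$ is $\theta mp_\theta$, where $p_\theta=1-\theta K(mp_\theta)$ and $0\le p_\theta\le1$. Thus $p_\theta\ge1-\theta Km$, and $p_\theta\to1$ a.e. as $\theta\downarrow0$. Fatou's lemma and the bound $p_\theta\le1$ give

$$\frac{\theta\int_Dm-\kappa_q(S/\theta)}{\theta^2}=\int_Dm\,K(mp_\theta)\longrightarrow\frac12\iint\big(\bar\nu(|x-y|)+q\big)m(x)m(y)\,dx\,dy.$$

The same holds for $S_*$, with a possibly infinite limit. The terms containing $q$ agree, so

$$\Delta(0+)=\frac12\iint\bar\nu(|x-y|)\big[m^*(x)m^*(y)-m(x)m(y)\big]\,dx\,dy.$$

We use Lieb's strict form of the Riesz inequality [4, Theorems 3.7 and 3.9]. For a strictly symmetric decreasing kernel, it says that symmetric decreasing rearrangement strictly increases a finite energy of this form, unless the function is a translate of its rearrangement.

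Under (CM), $\bar\nu$ is strictly decreasing. Extended by zero, both $m$ and $m^*$ are positive exactly on $D$ up to null sets, so no non-zero translation is possible. Hence $\Delta(0+)>0$ unless $S=S_*$ a.e. The observation after Proposition 4 then gives $\Delta(1)>0$. The strict statement for $H$ follows from (5). □

### A.6 Proof of Proposition 5

(a) Let $P_q$ solve $P_q+(\bar\nu+q)*P_q=1$ on $[0,\infty)$. For the floods $L/a$ and constant resistance $a$, the solutions of (2) are $p(x)=P_q(ax)$ and $\hat p(x)=P_q(a-ax)$. In particular, $P_q$ is continuous and $0<P_q\le1$.

Apply (9) to the resistance $a+\theta\chi_I$, where $I\subset D$ is an interval, and let $\theta\downarrow0$. Proposition 1(d) gives $\int_Ip\hat p\ge\int_{I^*}p\hat p$, where $I^*$ is the centered interval of the same length. Shrinking $I$ yields

$$P_q(x)P_q(a-x)\ge P_q(a/2)^2\qquad(0<x<a).$$

Since $a$ is arbitrary, $P_q$ is log-convex.

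Let $\phi(s)=\int(1-e^{-sz})\nu(dz)$. The Laplace transform of $P_q$ is $(s+q+\phi(s))^{-1}$. As $q\to\infty$,

$$\int_0^\infty e^{-sz}z\,q^2P_q(z)\,dz=\frac{q^2(1+\phi'(s))}{(s+q+\phi(s))^2}\longrightarrow1+\phi'(s).$$

The limit is the Laplace transform of $\delta_0+z\nu(dz)$. By the continuity theorem, $q^2P_q(z)\,dz\to\nu$ vaguely on $(0,\infty)$.

Non-negative convex functions with locally bounded integrals are locally bounded and equi-Lipschitz. A subsequence of $q^2P_q$ therefore converges locally uniformly to a density of $\nu$, and this density is log-convex.

(b) First take $k=\chi_{(0,1/3)}$ and $m=1$. Then $p(x)=e^{-x}$ on $[0,1/3]$, and $p'(x)=-p(x)+p(x-1/3)$ afterwards. On $[1/3,2/3]$ this gives

$$p(x)\hat p(x)=e^{-1}\big(1+e^{1/3}(x-\tfrac13)\big)\big(1+e^{1/3}(\tfrac23-x)\big).$$

This function decreases strictly with $|x-1/2|$. For $I=[1/3,1/2]$ we thus have $\int_Ip\hat p<\int_{I^*}p\hat p$. By Proposition 1(d),

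$$\Gamma_k(1+\theta\chi_I)<\Gamma_k(1+\theta\chi_{I^*})$$

for some small $\theta>0$. By Proposition 1(c), the inequality persists for the kernel $k+2\varepsilon z^{-1/2}$ when $\varepsilon$ is small. This kernel is the tail of the stated measure. □

### A.7 Proof of Theorem 2

Write $k=\bar\nu$ and $\Gamma=\Gamma_k$. Every reordering of $S$ is a stack.

**Step 1: blends.** Let $m_1,m_2$ be the resistances of two reorderings, and let $0<\theta<1$. Take a partition of $D$ on whose cells both are constant. Use $m_1$ on the first fraction $\theta$ of each cell and $m_2$ on the rest. The result is again the resistance of a reordering. As the mesh tends to zero, it converges weak-$*$ to $\theta m_1+(1-\theta)m_2$.

Thus $\mathcal M$ is convex. It is also weak-$*$ compact and metrizable, so Proposition 1(c) gives (11).

**Step 2: an interface can be improved.** Let $m=1/S'$ jump at $x_0\in(0,1)$ from $m_-$ to $m_+\ne m_-$. Put $b_\varepsilon=\int_0^\varepsilon k$. Infinite activity gives $b_\varepsilon/\varepsilon\to\infty$. With $\rho=mp$ extended by zero,

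$$p(x)-p(x+\varepsilon)=\int_0^\varepsilon k(z)\rho(x+\varepsilon-z)\,dz-\int_0^\infty\big(k(z)-k(z+\varepsilon)\big)\rho(x-z)\,dz.$$

Both integrating measures have mass $b_\varepsilon$. For fixed $\eta>0$, the second gives $(\eta,\infty)$ mass at most $\varepsilon k(\eta)=o(b_\varepsilon)$. Taking $x=x_0$ and $x=x_0-\varepsilon$, we obtain

$$p(x_0+\varepsilon)=p(x_0)\big(1-(m_+-m_-)b_\varepsilon\big)+o(b_\varepsilon),\qquad p(x_0-\varepsilon)=p(x_0)+o(b_\varepsilon).$$

The reflected formulas hold for $\hat p$. Hence $g=p\hat p$ satisfies

$$g(x_0\pm\varepsilon)=g(x_0)\big(1\mp(m_+-m_-)b_\varepsilon\big)+o(b_\varepsilon),\tag{15}$$

and $g(x_0)>0$ by Proposition 1(a).

Let $m'$ be obtained by exchanging the layers $(x_0-\eta,x_0)$ and $(x_0,x_0+\eta)$. For small $\eta$, (15) gives

$$\int_D(m'-m)g\,dx=(m_+-m_-)\int_0^\eta\big(g(x_0-\varepsilon)-g(x_0+\varepsilon)\big)\,d\varepsilon>0.$$

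By Proposition 1(d), some convex combination of $m$ and $m'$ has a larger value of $\Gamma$ than $m$. By Step 1, so does the resistance of some reordering.

**Step 3: the uniform blend.** The cyclic shifts of any reordered resistance $m'$ average to $\bar m$, so $\bar m\in\mathcal M$. Suppose that $\bar m$ is a maximizer, and let $g=p\hat p$ correspond to it. Proposition 1(d) gives $\int_D(m'-\bar m)g\le0$ for every $m'$. This integral is continuous under cyclic shifts and has average zero over them, so it vanishes for every $m'$.

Place two different materials on any two short disjoint intervals of equal length, and exchange them. It follows that $g$ has the same integral over both intervals, so $g$ is constant. However, the calculation leading to (15) also applies to the right of $x_0=0$, with $m_-=0$ and $m_+=\bar m$. It shows that $g$ is not constant, a contradiction.

**Step 4: uniqueness.** Assume (CM), and let $m_1\ne m_2$ belong to $\mathcal M$. By (3), the second function in Proposition 4 has the limit

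$$\Delta(0+)=\frac14\iint\bar\nu(|x-y|)(m_1-m_2)(x)(m_1-m_2)(y)\,dx\,dy.$$

This is positive, because $\bar\nu(|x|)$ is a mixture of the kernels $e^{-s|x|}$, whose Fourier transforms are strictly positive. By (8), $\Delta(1)>0$. Two distinct maximizers would therefore be beaten by their average.

Finally, both $\mathcal M$ and $\Gamma$ are invariant under reflection, so the unique maximizer is symmetric. □
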